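# Robust Estimation of Regression Averages in Exponential Families: Exact Minimax Errors and the Effect of Dimension

Claude

*Autonomous unpublished manuscript*

We consider independent responses from a known one-parameter exponential family with infinite support, observed on a regular grid of $n$ points in $[0,1]^d$. Their mean function has Hölder smoothness $s$, up to $m$ responses are replaced by arbitrary values, and the target is a weighted average of the mean function. We show that outliers make the minimax error depend on $s$ and $d$. Take the overall mean and $m\asymp n^{1-\kappa}$, with $0<\kappa\le 1/2$. For fixed $d$, and unless $\kappa d/s$ is an integer larger than one, we find the exact local asymptotic minimax error among all estimators. It solves a Hampel-type problem in which Fisher-consistency is required to order $\max(1,\lfloor\kappa d/s\rfloor)$. For unbounded responses, the constant jumps infinitely often as $d/s$ grows. When $d\to\infty$, $s\le1$ and the means range over a fixed compact interval, the rate itself changes. It is $dm/n$ for Gamma responses, and for Poisson responses we obtain both the rate and its constant.

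**Key words and phrases:** bounded influence; Fisher-consistency; minimax estimation; nonparametric generalized regression; outliers

**Running Title:** Robust estimation of regression averages

## 1 Introduction

Robust estimators for generalized linear models usually bound a likelihood score and then correct it to restore Fisher-consistency; see [5] and [11]. Bianco, Boente and Sombielle [3] carried this construction over to responses $Y_i$ whose mean $g(\mathbf x_i)$ is only known to be smooth. Their Remark 4.1 observes that, after linearization, a robust smoother is centred at the same quantity as the classical one, namely $\sum_i w_{ni}\,g(\mathbf x_i)$, whatever score is used. The linearization discards higher powers of the local variation of $g$, whose coefficients do depend on the score. We ask how well this quantity can be estimated in the presence of outliers, and whether the scores that are optimal in parametric models remain optimal for it.

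The parametric answer is classical. One minimizes the variance subject to a bound on the influence [8, 11], and the resulting clipped scores are minimax for the probabilities of overshooting and undershooting the parameter [9, 16]. Optimal bounded influence functions for semiparametric models, based on first-order tangent spaces, were studied in [18]. For nonparametric regression with contaminated data, risk bounds for the whole function were obtained in [1] for exponential families and in [7], [13] and [21] for additive errors. These bounds hold up to constant or logarithmic factors, and they do not determine the error for averages, which can be estimated much more accurately than $g$ itself.

We answer the question for a known exponential family, a regular design and outliers in the responses. Consider the overall mean of a function of smoothness $s$, with $m\asymp n^{1-\kappa}$ outliers and $0<\kappa\le1/2$. The parametric solution is locally minimax when $\kappa d/s<2$. When $K<\kappa d/s<K+1$, it must be replaced by the best score that is Fisher-consistent to order $K$, and no estimator of any form does better. For Poisson responses and $\kappa<1/2$, each outlier then costs $K/n$, up to a multiple of $1/n$ that does not depend on $K$. For $s\le1$ and $d\to\infty$, we show in the Poisson and Gamma models that this changes the rate of convergence. Without outliers none of this happens, since the sample mean is efficient at every smoothness.

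The reason is that $g$ may oscillate by $n^{-s/d}$ between neighbouring design points. The responses then look like draws from a mixture. Changes in the first $K$ moments of the mixing law can imitate outliers, and can imitate more extreme ones as $K$ grows.

Several of our tools come from work on uncontaminated data. Higher derivatives of the likelihood go back to [2], and were used to remove nuisance parameters in [4] and [20]; see also [14] and [17]. Our bias correction adapts the Taylor expansion with independent pilots of [10], which we symmetrize by means of polar forms [15]. Priors with prescribed moments appear in [12] and, at the scale of the design spacing, in [19]. To our knowledge, the minimax results under contamination given here are new.

Section 2 defines the scores and the estimators. Section 3 treats fixed dimension and Section 4 growing dimension. All proofs are in the Appendix.

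## 2 The estimators

### 2.1 General definitions

Let $P_t$ have density $f(y,t)=\exp\{\vartheta(t)y-B(\vartheta(t))\}$ with respect to a measure $\nu$ whose support $\mathcal Y\subset\mathbb R$ is infinite. The natural parameter $\vartheta$ ranges over an open interval, and the mean $t=\mathbb E_tY$ over an open interval $\Theta$. The design points $\mathbf x_i$ are the centres of the $n=n_0^d$ cubes of side $1/n_0$ that tile $[0,1]^d$. The responses $Y_i\sim P_{g(\mathbf x_i)}$ are independent.

We observe a vector $\mathbf Y'$ that differs from $\mathbf Y$ in at most $m=m_n$ coordinates. The mechanism producing $\mathbf Y'$ may be random and may depend on $g$ and $\mathbf Y$. Since impossible values can be overwritten, we take $\mathbf Y'\in\mathcal Y^n$.

Let $U=[-1/2,1/2]^d$, let $a$ be a continuous function on $U$ that is not identically zero, and consider a window $\mathbf x_0+hU\subset[0,1]^d$. Put $N=nh^d$, $\mathbf u_i=(\mathbf x_i-\mathbf x_0)/h$ and $a_i=a(\mathbf u_i)$. Our target is
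$$T_n(g)=\frac1N\sum_i a_i\,g(\mathbf x_i),$$
where sums over $i$ run over the window. The overall mean corresponds to $h=1$ and $a\equiv1$.

We measure accuracy as in [9]. Fix $\gamma\in(0,1/2)$ and let $z_\gamma=\Phi^{-1}(1-\gamma)$. The *minimax error* $r_n(\mathcal G)$ is the infimum of those $r$ for which some estimator $\widehat T=\widehat T(\mathbf Y')$ satisfies
$$\mathbb P\big(\widehat T-T_n(g)>r\big)\le\gamma\qquad\text{and}\qquad\mathbb P\big(\widehat T-T_n(g)<-r\big)\le\gamma$$
for all $g\in\mathcal G$ and all mechanisms.

For $K\ge1$ and $a\in\mathbb R$, let $\mathcal F_K(a,t)$ be the set of bounded functions $\psi$ on $\mathcal Y$ such that
$$\mathbb E_t\big[(\psi(Y)-aY)\,Y^k\big]=0,\qquad 0\le k\le K. \tag{1}$$
The function $S_k(y,t)=\partial_t^kf(y,t)/f(y,t)$ is a polynomial in $y$ of exact degree $k$. Hence (1) is equivalent to
$$\mathbb E_\theta\,\psi(Y)=a\theta+O(|\theta-t|^{K+1})\qquad\text{as }\theta\to t. \tag{2}$$
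We call such scores *Fisher-consistent to order $K$*. For $K=1$, these are the usual conditions on an influence function.

Replacing one response changes a score by at most $\operatorname{osc}\psi=\sup\psi-\inf\psi$. We therefore define, with $\inf\emptyset=\infty$,
$$\Gamma_K(t)=\inf\{\operatorname{osc}\psi:\psi\in\mathcal F_K(1,t)\},$$
$$\mathcal V_K(a,t,b)=\inf\{\operatorname{Var}_t\psi(Y):\psi\in\mathcal F_K(a,t),\ \operatorname{osc}\psi\le b\}.$$

### 2.2 Construction

Suppose that $g$ has smoothness $s$ and takes values in a compact interval $I\subset\Theta$. Let scores $\Psi_i(\cdot,t)\in\mathcal F_K(a_i,t)$ be given. The function $\mu(t)=\mathbb E_t\arctan Y$ is smooth with $\mu'>0$. Put
$$F_i(y,v)=\omega(v)\,\Psi_i(y,\mu^{-1}(v)),\qquad v\in\mathbb R,$$
where $\omega$ is smooth, compactly supported in $\mu(\Theta)$ and equal to one near $\mu(I)$. The estimator has two tuning constants, $\rho\in(0,1)$ and an integer $J\ge K$. Write $k_0=\lceil n_0^\rho\rceil$ and $k=k_0^d$.

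1. Cut each axis of the window into runs of between $k_0$ and $2k_0$ grid values. Products of runs are called *blocks*. Split each block into $J+2$ classes, according to the first grid index modulo $J+2$. In each class, fit a polynomial of degree $\lceil s\rceil-1$ to the values $\arctan Y_j$ by least squares. Let $\widehat{\mathbf v}_i=(\widehat v_{i0},\dots,\widehat v_{iJ})$ list, in a fixed order, the values at $\mathbf x_i$ of the $J+1$ fits in its block that do not use $Y_i$.

2. Let $\bar e_l$ denote the average of all products of $l$ distinct arguments, with $\bar e_0=1$. For each block $B$, compute $Q_B=\sum_{i\in B}H_i(Y_i,\widehat{\mathbf v}_i)$, where
$$H_i(y,\mathbf v)=\sum_{l=0}^J\frac{\partial_v^lF_i(y,v_0)}{l!}\;\bar e_l(v_1-v_0,\dots,v_J-v_0).$$

3. Average $\arctan Y_j$ over the points of the window within distance $h/\log n$ of $\mathbf x_i$. Project this average onto $\mu(I)$ and apply $\mu^{-1}$ to obtain $\widetilde t_i$. Let $\widetilde Q_B$ be the projection of $Q_B$ onto the interval with centre $\sum_{i\in B}a_i\widetilde t_i$ and half-length $k\eta_n$, where $\eta_n=(\log n)^{-\min(s,1)/2}$.

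The estimator is $\widehat T_n=N^{-1}\sum_B\widetilde Q_B$, computed from the observed responses. Step 2 removes the bias due to noise in the pilots. Step 3 protects against outliers at successive design points.

### 2.3 Some applications

For Poisson and Gamma responses, scores of any order are obtained by truncating the response and adding a bounded correction. The Gamma shape $\alpha$ is assumed known.

**Lemma 2.1.** *Let $I\subset(0,\infty)$ be a compact interval, $\theta,t\in I$ and $K\ge1$.*

*(i) In the Poisson model, let $\psi_K(y,t)=\min(y,K)+c(y,t)$, where*
$$c(y,t)=\mathbb I_{\{y\le K\}}\int_0^t(1+v)e^v\frac{(-v)^{K-y}}{(K-y)!}\,dv.$$
*There is a constant $C$, depending only on $I$, such that $|c|+|\partial_tc|\le C$ and*
$$|\mathbb E_\theta\psi_K(Y,t)-\theta|\le C|\theta-t|^{K+1}/(K+1)!.$$

*(ii) In the Gamma model, for every $\eta>0$ there are $M=M(\eta,\alpha,I)$ and functions $\psi_K(y,t)=\min(y,MK)+c(y,t)$ such that $|c|+|\partial_tc|\le1$ and*
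$$|\mathbb E_\theta\psi_K(Y,t)-\theta|\le(\eta|\theta-t|)^{K+1}.$$

The next result describes the optimal scores and the cost of each additional order.

**Proposition 2.1.** *Fix $t\in\Theta$.*

*(i) If $b>\Gamma_K(t)$, the infimum $\mathcal V_K(1,t,b)$ is attained by a polynomial of degree at most $K$, clipped to an interval of length $b$.*

*(ii) $\Gamma_K(t)$ is nondecreasing in $K$ and tends to the diameter of $\mathcal Y$.*

*(iii) In the Poisson model, $K\le\Gamma_K(t)\le K+C(t)$. In the Gamma model, $tK/\alpha\le\Gamma_K(t)\le C(t,\alpha)K$.*

## 3 Exact minimax error in fixed dimension

In this section $d$ and $s>0$ are fixed, and $\|\cdot\|_s$ is the Hölder norm based on derivatives of order $\lceil s\rceil-1$. Put $\tau_n=\max(m/N,N^{-1/2})$.

*Conditions on the window and the outliers*

**W1.** $h=h_0n^{-\beta}$, with $h_0>0$ and $0\le\beta<1/d$.

**W2.** $\log\tau_n/\log n\to-\kappa$, with $\kappa>\beta s$.

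For a fixed window, **W2** covers $m=O(\sqrt n)$, with $\kappa=1/2$, and $m\asymp n^{1-\kappa}$ for $0<\kappa<1/2$. For a shrinking window, it requires the error $\tau_n$ to be smaller than $h^s$. Our results thus concern the average $T_n(g)$ and not the point value $g(\mathbf x_0)$.

*Condition on the scores*

**S1.** $\Psi_i(\cdot,t)\in\mathcal F_K(a_i,t)$ for all $t\in\Theta$. The function $\Psi_i$ and each of its derivatives in $t$ are bounded uniformly in $y$, $i$ and $n$, for $t$ in compact sets.

When $K+1>\kappa d/s$, we can choose $\rho$ small and then $J\ge K$ large so that
$$\rho<1-\beta d,\qquad \rho d<2s(1-\rho),\qquad (K+1)(1-\rho)s>\kappa d,\qquad (J+1)\rho\ge2. \tag{3}$$

**Theorem 3.1.** *Assume **W1**, **W2**, **S1** and (3). Let $\mathcal G$ be a class of functions with values in $I$ that is bounded in $\|\cdot\|_s$, and put $b_n(g)=\max_i\operatorname{osc}\Psi_i(\cdot,g(\mathbf x_i))$. With probability tending to one, uniformly over $\mathcal G$, every $\mathbf Y'$ that differs from $\mathbf Y$ in at most $m$ coordinates satisfies*
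$$\Big|\widehat T_n(\mathbf Y')-\frac1N\sum_i\Psi_i(Y_i,g(\mathbf x_i))\Big|\le b_n(g)\frac mN+o(\tau_n).$$
*The term $o(\tau_n)$ is nonrandom and does not depend on $g$.*

The sum in Theorem 3.1 has independent terms, and its average has mean $T_n(g)$. We now show that the best choice of scores cannot be improved by any other procedure.

Fix $g_0:[0,1]^d\to\Theta$ with $\|g_0\|_s<\infty$. Let $\mathcal G(g_0,L)=\{g:\|g-g_0\|_s\le L\}$, where $L>0$ is small enough that all values lie in a compact subset of $\Theta$. With $t(\mathbf u)=\lim_n g_0(\mathbf x_0+h\mathbf u)$, define
$$V_K(b)=\int_U\mathcal V_K\big(a(\mathbf u),t(\mathbf u),b\big)\,d\mathbf u,\qquad A_{n,K}=\inf_{b:\,V_K(b)<\infty}\Big\{\frac{bm}N+z_\gamma\sqrt{\frac{V_K(b)}N}\Big\}.$$

**Theorem 3.2.** *Assume **W1** and **W2**, and let $K\ge1$.*

*(i) If $K=1$ or $K<\kappa d/s$, then for every $L$,*
$$\liminf_{n\to\infty}\ r_n(\mathcal G(g_0,L))/A_{n,K}\ge1.$$

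*(ii) If $K+1>\kappa d/s$, then*
$$\lim_{L\to0}\limsup_{n\to\infty}\ r_n(\mathcal G(g_0,L))/A_{n,K}\le1.$$

*In particular, unless $\kappa d/s$ is an integer larger than one, the local minimax error is asymptotically $A_{n,K}$ with $K=\max(1,\lfloor\kappa d/s\rfloor)$.*

**Remark 3.1.** If $m=o(\sqrt N)$, then for every $K$ the quantity $A_{n,K}$ is equivalent to the error of the linear smoother on clean data. If $m/\sqrt N\to\infty$, then
$$A_{n,K}\sim\frac mN\,\max_{\mathbf u\in U}|a(\mathbf u)|\,\Gamma_K(t(\mathbf u)).$$
Both facts follow from Lemma 5.1 below. The last expression is always a lower bound for $A_{n,K}$. By Proposition 2.1, if $\mathcal Y$ is unbounded and $m$ is at least of order $\sqrt N$, the minimax constant therefore has infinitely many jumps as $d/s$ grows.

**Remark 3.2.** If $\kappa d/s=j\ge2$ is an integer, Theorem 3.2 only places the error between $A_{n,j-1}$ and $A_{n,j}$. The estimator in (ii) is tuned using $s$ and $m$, and its scores are chosen using $g_0$, as a local minimax statement allows. Theorem 3.1 involves no such centre $g_0$.

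## 4 Growing dimension

We now let $d$, $n_0\ge2$ and $m$ vary together, and estimate the overall mean. Fix $s\in(0,1]$, $L>0$ and $I=[t_0,t_1]$ with $0<t_0<t_1$. Let
$$\mathcal G_d=\big\{g:[0,1]^d\to I\ :\ |g(\mathbf x)-g(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|_\infty^s\big\}.$$

**Theorem 4.1.** *Assume that $m\ge\sqrt n$ and $\varepsilon=m/n\to0$.*

*(i) In the Poisson model, if*
$$K_n=\frac{\log(1/\varepsilon)}{(s/d)\log n+\log\log(1/\varepsilon)}\to\infty,$$
*then $r_n(\mathcal G_d)=(1+o(1))\,\varepsilon K_n$.*

*(ii) In the Gamma model, if $K_n=d\log(1/\varepsilon)/\log n\to\infty$, then $r_n(\mathcal G_d)\asymp\varepsilon K_n$.*

For $m=\lceil n^{1-\kappa}\rceil$ with $0<\kappa\le1/2$, both conditions reduce to $d\to\infty$, and the Gamma rate is $dm/n$. On clean data, the sample mean has error $O(n^{-1/2})$ over $\mathcal G_d$ in every dimension.

**Remark 4.1.** Lower bounds under contamination are commonly obtained by comparing two fixed parameter values [6]. Here that method cannot give more than order $\varepsilon$. Indeed, if $|T_n(g_1)-T_n(g_2)|$ exceeds a large multiple of $\varepsilon$, the statistic $\sum_i\operatorname{sign}\{g_1(\mathbf x_i)-g_2(\mathbf x_i)\}\arctan Y_i'$ distinguishes $g_1$ from $g_2$. The two-point bound thus misses the rate, although $T_n$ is linear and $\mathcal G_d$ is convex.

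**Remark 4.2.** The orders in Theorem 4.1 do not rely on an adversary who sees the data. They remain valid when each response is replaced independently, with probability $\varepsilon$, by a draw from one unknown distribution. We verify this after the proof of the theorem.

## 5 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1 Proofs of the results in Section 2

Choose a bounded interval $E$ whose interior contains $K+1$ points of $\mathcal Y$. The matrix $G(t)=(\mathbb E_t[Y^{j+l}\mathbb I_E(Y)])_{0\le j,l\le K}$ is positive definite and smooth in $t$. The bounded functions $D_j(y,t)=\sum_l(G(t)^{-1})_{jl}\,y^l\,\mathbb I_E(y)$ satisfy $\mathbb E_t[D_j(Y,t)Y^l]=\mathbb I_{\{j=l\}}$. For bounded $\chi$, define
$$\mathcal C_{a,t}\chi=\chi+\sum_{j=0}^K\mathbb E_t\big[(aY-\chi(Y))Y^j\big]\,D_j(\cdot,t).$$

**Lemma 5.1.** *(i) $\mathcal C_{a,t}\chi\in\mathcal F_K(a,t)$, and $\mathcal C_{a,t}\chi=\chi$ if $\chi\in\mathcal F_K(a,t)$.*

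*(ii) The function $\mathcal C_{a,t}\chi(y)$ and each of its derivatives in $(a,t)$ are bounded uniformly in $y$, for $(a,t)$ in compact sets and $\|\chi\|_\infty$ bounded.*

*(iii) Every $\psi\in L^2(P_t)$ that satisfies (1) is an $L^2(P_t)$ limit of elements of $\mathcal F_K(a,t)$.*

PROOF. Part (i) follows from the definition of $D_j$, and (ii) from differentiation under the integral. For (iii), apply $\mathcal C_{a,t}$ to truncations of $\psi$. The coefficients of the $D_j$ tend to zero by the Cauchy–Schwarz inequality. □

In particular, $\Gamma_K$ is finite and continuous. By weak-$*$ compactness in $L^\infty(\nu)$, the infimum $\mathcal V_K$ is attained when finite and is lower semicontinuous in $(a,t)$. Hence $V_K$ is well defined.

PROOF OF LEMMA 2.1. (i) The function $e^\theta\mathbb E_\theta(Y-K)_+=\sum_{y>K}(y-K)\theta^y/y!$ and its first $K$ derivatives vanish at zero. Its derivative of order $K+1$ is $(1+\theta)e^\theta$. Taylor's formula gives
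$$\mathbb E_\theta(Y-K)_+=e^{-\theta}\int_0^\theta(1+v)e^v\frac{(\theta-v)^K}{K!}\,dv.$$
By the binomial theorem, $\mathbb E_\theta c(Y,t)$ is the same expression with upper limit $t$. Subtracting gives the bias bound. The bounds on $c$ follow from $v^j/j!\le e^v$.

(ii) Write $\xi=\alpha/\theta$ for the rate and $z=e^{-\xi}$, and consider
$$G(z)=\frac{\xi}{z(1-z)}\int_{MK}^\infty(y-MK)\,y^{\alpha-1}e^{-\xi y}\,dy.$$
This function is analytic on a fixed complex neighbourhood of the interval $\{e^{-\alpha/\theta}:\theta\in I\}$, where it is bounded by $Ce^{-cMK}$. The constants do not depend on $M$ or $K$. Cauchy's estimates give $|G^{(l)}|/l!\le C^{l+1}e^{-cMK}$ on that interval.

Let $\sum_{j=0}^Kc_j(t)z^j$ be the Taylor polynomial of $G$ of degree $K$ at $e^{-\alpha/t}$. Then $|c_j|+|c_j'|\le C^Ke^{-cMK}$. Put $c(y,t)=c_j(t)y^{1-\alpha}$ for $j+1\le y<j+2$ and $0\le j\le K$, and $c(y,t)=0$ elsewhere. Since $\int_{j+1}^{j+2}e^{-\xi y}dy=z^{j+1}(1-z)/\xi$,
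$$\mathbb E_\theta\psi_K(Y,t)-\theta=\frac{\xi^{\alpha-1}z(1-z)}{\Gamma(\alpha)}\Big\{\sum_{j=0}^Kc_j(t)z^j-G(z)\Big\}.$$
The absolute value is at most $e^{-cMK}(C|\theta-t|)^{K+1}$. A sufficiently large $M$ gives both assertions for all $K\ge1$. □

PROOF OF PROPOSITION 2.1. (i) Variance and oscillation are unchanged by adding constants. The essential constraints are therefore $\mathbb E_t\psi S_j=\mathbb I_{\{j=1\}}$ for $1\le j\le K$. This moment vector is interior to the set of vectors attainable with $\operatorname{osc}\psi\le b$: add small combinations of the $D_j$ to a score of oscillation less than $b$.

The multiplier theorem for convex programs then gives a polynomial $p$ of degree at most $K$ such that the optimal $\psi^*$ minimizes $\operatorname{Var}_t(\psi-p)$ subject only to $\operatorname{osc}\psi\le b$. Adjust the constant term so that $\mathbb E_tp=\mathbb E_t\psi^*$. Then $\psi^*$ minimizes $\mathbb E_t(\psi-p)^2$ among functions with values in an interval of length $b$ that contains its range. It is thus the projection of $p$ onto that interval.

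(ii) Monotonicity is clear, and if $\mathcal Y$ is bounded we may take $\psi(y)=y$. Conversely, suppose that $\sup_K\Gamma_K(t)<b<\infty$. A weak-$*$ limit $\psi$ of scores of increasing order has essential oscillation at most $b$, and $\psi(Y)-Y$ is orthogonal to all polynomials. Since $P_t$ has an exponential moment, polynomials are dense in $L^2(P_t)$. Hence $\psi(Y)=Y$ almost surely, and $\mathcal Y$ has diameter at most $b$.

(iii) The upper bounds follow from Lemma 2.1 and (2). Let $p$ be a polynomial of degree $K$ with $p\ge0$ on $\mathcal Y$ and $\mathbb E_tp=1$. Every $\psi\in\mathcal F_K(1,t)$ satisfies
$$\operatorname{osc}\psi\ge\mathbb E_t\psi p-\mathbb E_t\psi=\mathbb E_t[Yp(Y)]-t.$$
Take $p(y)=y(y-1)\cdots(y-K+1)/t^K$ in the Poisson model and $p(y)=y^K/\mathbb E_tY^K$ in the Gamma model. The right side equals $K$ and $tK/\alpha$, respectively. □

### 5.2 Proofs of the results in Section 3

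PROOF OF THEOREM 3.1. All bounds are uniform over $\mathcal G$. Put $\theta_i=g(\mathbf x_i)$, $\mu_i=\mu(\theta_i)$, $e_{il}=\widehat v_{il}-\mu_i$ and $\delta=(k_0/n_0)^s$. By (3), for large $n$,
$$k\le Nn^{-c},\qquad\delta\le k^{-1/2},\qquad\delta^{K+1}+k^{-(J+1)/2}=o(\tau_n).$$

Map a block affinely onto the unit cube. The normalized Gram matrices of the monomials in each class converge to a positive definite matrix. Hence each fit has the form $\sum_j\ell_{ij}\arctan Y_j$ with $|\ell_{ij}|\le C/k$. The fits reproduce polynomials of degree $\lceil s\rceil-1$, and $\|\mu\circ g\|_s\le C$. Therefore, for each fixed $p\ge1$,
$$|\mathbb Ee_{il}|\le C\delta,\qquad\mathbb E|e_{il}|^p\le C_pk^{-p/2}. \tag{4}$$

The pilots are bounded whatever the responses, so the first two derivatives of $H_i$ in $\mathbf v$ are bounded wherever we use them. Let $\zeta_i=\partial_vF_i(Y_i,\mu_i)$. At $y=Y_i$ and $\mathbf v=(\mu_i,\dots,\mu_i)$,
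$$H_i=\Psi_i(Y_i,\theta_i),\qquad\partial_{v_0}H_i=0,\qquad\partial_{v_l}H_i=\zeta_i/J\quad(l\ge1). \tag{5}$$
By (2) and **S1**, the function $\Lambda_i(v)=\mathbb EF_i(Y_i,v)$ equals $a_i\theta_i+O(|v-\mu_i|^{K+1})$. Its derivatives of orders $1,\dots,K$ thus vanish at $\mu_i$. In particular, $\mathbb E\zeta_i=0$.

*Bias.* If $\Pi$ is a polynomial of degree at most $J$, its polar form
$$\sum_{l=0}^J\frac{\Pi^{(l)}(w)}{l!}\,\bar e_l(v_1-w,\dots,v_J-w) \tag{6}$$
does not depend on $w$, because its derivative in $w$ telescopes to zero.

Let $\Pi$ be the Taylor polynomial of $\Lambda_i$ of degree $J$ at $\widehat v_{i0}$. The variables $Y_i,\widehat v_{i0},\dots,\widehat v_{iJ}$ are independent, and $\bar e_l$ is affine in each argument. Hence $\mathbb E[H_i(Y_i,\widehat{\mathbf v}_i)\mid\widehat v_{i0}]$ equals (6) with $w=\widehat v_{i0}$ and $v_l=\mathbb E\widehat v_{il}$.

Now evaluate (6) at $w=\mu_i$ instead. There $\bar e_l=O(\delta^l)$ and $\Pi^{(l)}(\mu_i)=\Lambda_i^{(l)}(\mu_i)+O(|e_{i0}|^{J+1-l})$. Using (4), we obtain
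$$\mathbb EH_i(Y_i,\widehat{\mathbf v}_i)=a_i\theta_i+O(\delta^{K+1}+k^{-(J+1)/2})=a_i\theta_i+o(\tau_n). \tag{7}$$

*Variance.* By (5),
$$Q_B-\sum_{i\in B}\Psi_i(Y_i,\theta_i)=\frac1J\sum_{l=1}^J\sum_{i\in B}\zeta_ie_{il}+O\Big(\sum_{l=0}^J\sum_{i\in B}e_{il}^2\Big).$$
Split the first sum according to the class of $i$. Conditionally on the other classes, the terms from one class are independent and centred. By (4), the whole right side has bounded second moment. There are $O(N/k)$ independent blocks, so (7) and Chebyshev's inequality give
$$\frac1N\sum_BQ_B=\frac1N\sum_i\Psi_i(Y_i,\theta_i)+o_p(\tau_n). \tag{8}$$

*Outliers.* For $j\in B$, let $Z_j=J^{-1}\sum\zeta_i\ell_{ij}$, where the sum is over those $i\in B$ for which the class of $j$ supplies one of $\widehat v_{i1},\dots,\widehat v_{iJ}$. By Hoeffding's inequality, outside an event of probability $O(ne^{-c\sqrt k})$, each of the following clean-data quantities is at most $k^{-1/4}$ in absolute value:

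- the errors $e_{il}$ and the sums $Z_j$;
- the block averages of $\Psi_i(Y_i,\theta_i)-a_i\theta_i$;
- the deviations of the averages in Step 3 from their means.

Assume that these bounds hold. Use primes for quantities computed from $\mathbf Y'$, and let block $B$ contain $m_B$ outliers. Then $|\widehat v_{il}'-\widehat v_{il}|\le Cm_B/k$ for $i\in B$.

To pass from $Q_B$ to $Q_B'$, first change the pilots. By (5), this adds
$$\sum_{j\in B}(\arctan Y_j'-\arctan Y_j)Z_j+O\big(m_B(m_B/k+k^{-1/4})\big).$$
Next change the first arguments of the $H_i$. This affects $m_B$ terms, each by at most $b_n(g)+C(m_B/k+k^{-1/4})$. Consequently,
$$|Q_B'-Q_B|\le m_B\{b_n(g)+C(m_B/k+k^{-1/4})\}. \tag{9}$$

Each average in Step 3 uses at least $cN/(\log n)^d$ points, while $m/N\le n^{-c}$. Thus $|\widetilde t_i'-\theta_i|\le C\eta_n^2$. Also, $|Q_B-\sum_{i\in B}a_i\theta_i|\le Ck^{3/4}$. For large $n$, the interval of Step 3 computed from $\mathbf Y'$ therefore contains the clean value $Q_B$. It follows that
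$$|\widetilde Q_B'-Q_B|\le\min\{|Q_B'-Q_B|,\ 2k\eta_n\}.$$
Use (9) if $m_B\le k\sqrt{\eta_n}$, and the second bound otherwise. In both cases, $|\widetilde Q_B'-Q_B|\le m_B(b_n(g)+C\sqrt{\eta_n})$. Summing over the blocks and using (8) completes the proof. □

Both lower bounds rest on the following reduction. We write $d_{TV}$ for half the $L^1$ distance.

**Lemma 5.2.** *Consider two priors on $\mathcal G$, indexed by $\pm$, under which the $Y_i$ are independent with marginal densities $f_{i\pm}$. Suppose that $\pm(T_n(g)-\bar T_n)>R_n$ with probability tending to one, for some numbers $\bar T_n$ and $R_n$. Let $\widetilde f_{i\pm}$ be densities. Assume either that they equal $f_{i\pm}$, or that $m\to\infty$ and $\sum_id_{TV}(f_{i\pm},\widetilde f_{i\pm})\le(1-\eta)m$ for a fixed $\eta>0$. If*
$$\liminf_n\int\min\Big(\prod_i\widetilde f_{i+},\prod_i\widetilde f_{i-}\Big)>2\gamma, \tag{10}$$
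*then $r_n(\mathcal G)\ge R_n$ for large $n$.*

PROOF. Transform each $Y_i$ independently, using a maximal coupling of $f_{i\pm}$ and $\widetilde f_{i\pm}$. If more than $m$ responses would change, leave the sample as it is. By Chebyshev's inequality, this exception has probability tending to zero. We obtain an admissible mechanism under which the observed law is within $o(1)$ of $\prod_i\widetilde f_{i\pm}$ in total variation.

If $r_n(\mathcal G)<R_n$, comparing a suitable estimator with $\bar T_n$ gives a test between the two products whose error probabilities sum to at most $2\gamma+o(1)$. This contradicts (10). □

Write $\tau=\tau_n$. Since $r_n(\mathcal G(g_0,L))$ is monotone in $L$, it suffices to prove Theorem 3.2 along subsequences on which
$$m/(N\tau)\to\lambda,\qquad z_\gamma N^{-1/2}/\tau\to\sigma.$$
At least one of these limits is positive, and
$$A_{n,K}/\tau\to A=\inf_{b:\,V_K(b)<\infty}\{\lambda b+\sigma\sqrt{V_K(b)}\}.$$
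Lemma 5.1 shows that $A<\infty$. Moreover $A>0$, since (1) implies $\operatorname{Var}_t\psi\ge a^2\operatorname{Var}_tY$.

Let $\mathbb Q(d\mathbf u,dy)=d\mathbf u\,P_{t(\mathbf u)}(dy)$, and let $\mathcal H\subset L^2(\mathbb Q)$ consist of the functions with conditional mean zero given $\mathbf u$. Let $\mathcal P\subset\mathcal H$ consist of the functions
$$p(\mathbf u,y)=\sum_{j=1}^Kc_j(\mathbf u)S_j(y,t(\mathbf u)),$$
where the $c_j$ are smooth and compactly supported in the interior of $U$. Put $\Delta(p)=\int_Ua\,c_1$, and define
$$\mathcal U_1=\{q\in\mathcal H:\|q\|_2<\sigma\}\cup\{0\},\qquad\mathcal U_2=\{r\in\mathcal H:\tfrac12\|r\|_1<\lambda\}\cup\{0\}.$$
Sampling noise will hide perturbations in $\mathcal U_1$, and outliers will hide those in $\mathcal U_2$.

**Lemma 5.3.** $\sup\{\Delta(p):p\in\mathcal P\cap(\mathcal U_1+\mathcal U_2)\}\ge A$.

PROOF. Call the supremum $A^*$ and assume that it is finite. The set $\mathcal U_1+\mathcal U_2$ is a convex symmetric neighbourhood of zero in $\mathcal H$. Apply the Hahn–Banach theorem with its gauge. This gives $\psi\in\mathcal H$ such that $\langle\psi,p\rangle=\Delta(p)$ on $\mathcal P$ and $\langle\psi,\cdot\rangle\le A^*$ on $\mathcal U_1+\mathcal U_2$.

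The first property gives $\mathbb E_{t(\mathbf u)}[\psi S_j]=a(\mathbf u)\mathbb I_{\{j=1\}}$ for almost every $\mathbf u$. Hence $\psi(\mathbf u,\cdot)+a(\mathbf u)t(\mathbf u)$ satisfies (1) at $(a(\mathbf u),t(\mathbf u))$.

Let $b$ be the essential supremum over $\mathbf u$ of the essential oscillation of $\psi(\mathbf u,\cdot)$. If $0<b'<b$, there are numbers $b_1,b_2$ with $b_1-b_2>b'$ and a set $E\subset U$ of positive measure on which the conditional probabilities of $\{\psi>b_1\}$ and $\{\psi<b_2\}$ are bounded away from zero. The function
$$r=\frac{\mathbb I_E}{|E|}\Big\{\frac{\mathbb I_{\{\psi>b_1\}}}{\mathbb Q(\psi>b_1\mid\mathbf u)}-\frac{\mathbb I_{\{\psi<b_2\}}}{\mathbb Q(\psi<b_2\mid\mathbf u)}\Big\}$$
belongs to $\mathcal H$, has $\frac12\|r\|_1=1$, and satisfies $\langle\psi,r\rangle>b'$. The second property of $\psi$ therefore yields $\sigma\|\psi\|_2+\lambda b\le A^*$, with $0\cdot\infty=0$.

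If $\lambda>0$, then $b<\infty$ and $V_K(b)\le\|\psi\|_2^2$. If $\lambda=0$, Lemma 5.1 and dominated convergence give $\lim_{b\to\infty}V_K(b)\le\|\psi\|_2^2$. In both cases, $A\le A^*$. □

PROOF OF THEOREM 3.2. (i) Fix $p=q+r\in\mathcal P$ with $q\in\mathcal U_1$ and $r\in\mathcal U_2$. By Lemma 5.3, it is enough to prove that $\liminf r_n(\mathcal G(g_0,L))/\tau\ge\Delta(p)$. Put $t_i=g_0(\mathbf x_i)$, $f_i=f(\cdot,t_i)$ and $p_i=\sum_jc_j(\mathbf u_i)S_j(\cdot,t_i)$.

*The priors.* If $K=1$, use the two functions $g_0\pm\tau c_1((\cdot-\mathbf x_0)/h)$ and put $\delta=\tau$. Their distance from $g_0$ in $\|\cdot\|_s$ is $O(\tau h^{-s})$, which tends to zero by **W2**.

If $K\ge2$, put $\delta=n_0^{-s}/\log n$. Since $K<\kappa d/s$, we have $\tau\delta^{-K}\to0$. Let $\pi_0$ be uniform on $\{0,\dots,K\}$. Let $\varsigma_j$ be the signed measure on this set with $\int\xi^l\,d\varsigma_j=j!\,\mathbb I_{\{l=j\}}$ for $0\le l\le K$. For large $n$,
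$$\pi_{i\pm}=\pi_0\pm\tau\sum_{j=1}^Kc_j(\mathbf u_i)\,\delta^{-j}\varsigma_j$$
are probability measures. Draw independent $\xi_i\sim\pi_{i\pm}$ and set
$$g(\mathbf x)=g_0(\mathbf x)+\delta\sum_i\xi_i\,\phi\big(n_0(\mathbf x-\mathbf x_i)\big),$$
where $\phi$ is smooth, supported in the interior of $U$, and $\phi(0)=1$. The supports are disjoint, so $\|g-g_0\|_s=O(1/\log n)$.

In both constructions, the priors are eventually supported by $\mathcal G(g_0,L)$. The prior means of $T_n(g)$ have the form $\bar T_n\pm\tau N^{-1}\sum_ia_ic_1(\mathbf u_i)$, and the prior variances are $O(\delta^2/N)$. Thus
$$T_n(g)=\bar T_n\pm\tau\Delta(p)+o_p(\tau). \tag{11}$$
For any fixed $c>0$, Taylor's formula gives, uniformly in $i$ and $y$ for large $n$,
$$\Big|\frac{f_{i+}-f_{i-}}{2\tau f_i}-p_i\Big|+\Big|\frac{f_{i\pm}}{f_i}-1\Big|\le C\delta e^{c|y|},\qquad\frac{f_i}{f_{i\pm}}\le Ce^{c|y|}. \tag{12}$$
Choose $c$ so small that $\mathbb E_{t_i}e^{10c|Y|}\le C$, and put $\bar f_i=(f_{i+}+f_{i-})/2$.

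*The case $\sigma=0$.* Here $p=r$ and $m\to\infty$. Take $\widetilde f_{i\pm}=\bar f_i$. By (12),
$$\sum_id_{TV}(f_{i\pm},\bar f_i)=N\tau\big(\tfrac12\|r\|_1+o(1)\big)\le(1-\eta)m$$
for some $\eta>0$. The integral in (10) equals one, so Lemma 5.2 and (11) give the result.

*The case $\sigma>0$.* If $\lambda>0$, both $\mathcal U_1$ and $\mathcal U_2$ are open. By density, we may then change the decomposition $p=q+r$ so that $r=\bar r-\mathbb E(\bar r\mid\mathbf u)$. Here $\bar r$ is a finite sum of products of a continuous function of $\mathbf u$ and a bounded function of $y$. If $\lambda=0$, take $\bar r=0$.

Let $f_i^\circ=\min(f_{i+},f_{i-})$. Subtract a constant from $\bar r(\mathbf u_i,\cdot)$ to obtain a function $r_i$ with $\int r_if_i^\circ\,d\nu=0$. The $r_i$ are uniformly bounded, so for large $n$
$$\widetilde f_{i\pm}=f_{i\pm}\mp\tau r_if_i^\circ$$
are densities. They equal $f_{i\pm}$ if $\lambda=0$. Otherwise $m\to\infty$, and (12) again gives $\sum_id_{TV}(f_{i\pm},\widetilde f_{i\pm})=N\tau(\frac12\|r\|_1+o(1))\le(1-\eta)m$.

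Write $\widetilde f_{i\pm}=\bar f_i(1\pm\tau q_i)$. Under $\prod_i\bar f_i$, the variables $q_i(Y_i)$ are independent and centred. By (12), their fourth moments are bounded and
$$\tau^2\sum_i\mathbb Eq_i^2\to\sigma_*^2=z_\gamma^2\|q\|_2^2/\sigma^2<z_\gamma^2.$$
Since $\tau\asymp N^{-1/2}$, Lyapunov's theorem and the expansion of the logarithm give
$$\sum_i\log(1\pm\tau q_i)=\pm W_n-\sigma_*^2/2+o_p(1),\qquad W_n\xrightarrow{w}W\sim N(0,\sigma_*^2).$$
By Fatou's lemma, the left side of (10) is at least
$$\mathbb E\exp(-|W|-\sigma_*^2/2)=2\Phi(-\sigma_*)>2\gamma.$$
Lemma 5.2 and (11) complete the proof of (i).

(ii) Fix $b$ with $V_K(b)<\infty$, and fix $\eta>0$. Partition $U$ into finitely many small cubes $E$. In each, choose a point $\mathbf u_E$ at which $\mathcal V_K(a(\mathbf u),t(\mathbf u),b)$ does not exceed its average over $E$. Let $\chi_E$ be a score attaining that value. Then $\|\chi_E\|_\infty\le b+C$.

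For $\mathbf u_i\in E$, define $\Psi_i(\cdot,t)=\mathcal C_{a_i,t}\chi_E$. By Lemma 5.1, **S1** holds. The same lemma shows that, if the cubes and $L$ are small enough, then for large $n$ and all $g\in\mathcal G(g_0,L)$,
$$b_n(g)\le b+\eta,\qquad\frac1N\sum_i\operatorname{Var}\Psi_i(Y_i,g(\mathbf x_i))\le V_K(b)+\eta.$$
The last average is also bounded away from zero, and the scores are bounded. Theorem 3.1 and the Berry–Esseen inequality therefore give, for large $n$,
$$r_n(\mathcal G(g_0,L))\le(b+\eta)\frac mN+z_\gamma\sqrt{\frac{V_K(b)+\eta}N}+\eta\tau.$$
Divide by $\tau$, and let $n\to\infty$, $L\to0$ and $\eta\to0$. Taking the infimum over $b$ gives (ii). □

### 5.3 Proofs of the results in Section 4

PROOF OF THEOREM 4.1. Since $\log(1/\varepsilon)\le(d/2)\log n_0$, we have $K_n\le Cd$ in both models, and hence $d\to\infty$. In the Poisson model, the definition of $K_n$ also gives
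$$K_n(s\log n_0+\log K_n+O(1))=(1+o(1))\log(1/\varepsilon). \tag{13}$$
Fix $\eta\in(0,1)$.

*Upper bounds.* Let $K=\lceil(1+\eta)K_n\rceil$ in the Poisson model and $K=\lceil2K_n/s\rceil$ in the Gamma model. Form blocks as in Section 2.2, now with $k_0=\lceil n_0^{4/d}\rceil$, so that $2\le k_0\le n_0$. Split each block in two according to the parity of the first grid index. Each part contains at least a third of its block, and thus at least $2^{d/2}n_0^2/3$ points.

For each $i$, average $\arctan Y_j$ over the other part of its block, project onto $\mu(I)$ and apply $\mu^{-1}$. Call the result $\widehat t_i$. The Hölder condition, Hoeffding's inequality and $K\le Cd$ give
$$\big(\mathbb E|\widehat t_i-g(\mathbf x_i)|^{K+1}\big)^{1/(K+1)}\le C_0\,\delta_*,\qquad\delta_*=n_0^{-s(1-4/d)}.$$

Consider $\widehat T=n^{-1}\sum_i\psi_K(Y_i,\widehat t_i)$, with $\psi_K$ from Lemma 2.1. In the Gamma model, apply that lemma with $1/C_0$ in place of $\eta$. In the Poisson model, put $M=1$. Since $\widehat t_i$ is independent of $Y_i$, the bias on clean data is at most $C(C_0\delta_*)^{K+1}/(K+1)!$ in the Poisson model and $\delta_*^{K+1}$ in the Gamma model. Both are eventually at most $\varepsilon$, by (13) and the choice of $K$.

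Changing one response changes $n^{-1}\sum_ic(Y_i,\widehat t_i)$ by at most $C/n$. Indeed, $c$ is bounded and Lipschitz in $t$, and the changes in all the pilots sum to at most $C$. By the Efron–Stein inequality, this average has variance $O(1/n)$. So does $n^{-1}\sum_i\min(Y_i,MK)$. Finally, $m$ replacements change $\widehat T$ by at most $(MK+C)\varepsilon$. Since $n^{-1/2}\le\varepsilon$, Chebyshev's inequality yields
$$r_n(\mathcal G_d)\le(MK+C)\,\varepsilon.$$
This proves both upper bounds.

*Lower bounds.* Put $\delta=c_0n_0^{-s}$, with $c_0\in(0,1]$ small. In each model, we construct a probability density $f_*$ with a large mean that is a signed mixture $\int f(\cdot,\theta)\,\varsigma(d\theta)$. Its $K+1$ nodes include a point $t$ and lie in a subinterval of $I$ of length at most $Ln_0^{-s}$. We write $\|\varsigma\|$ for the total mass of $|\varsigma|$.

In the Poisson model, take $t=t_0$, $K=\lfloor(1-\eta)K_n\rfloor$ and $w=\delta/K$. Give the node $t+jw$ the weight
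$$(-1)^{K-j}\binom Kj\frac{e^{jw}}{(e^w-1)^K},\qquad0\le j\le K.$$
The weights sum to one. The value $f_*(y)$ is a positive multiple of the $K$th forward difference of $\theta\mapsto\theta^y$ at $t$. It is thus nonnegative and vanishes for $y<K$, so $f_*$ has mean at least $K$. Moreover, $\|\varsigma\|\le(3K/\delta)^K$, and (13) gives $\varepsilon\|\varsigma\|\to0$.

In the Gamma model, take $t=t_1$, $w=\delta/K$ and
$$f_*(y)=Z^{-1}f(y,t)(1-e^{-wy})^K,$$
where $Z$ is the normalizing constant. For some $c_1>0$,
$$Z\ge P_t(Y\ge K)(1-e^{-\delta})^K\ge(c_1\delta)^K.$$
Expanding the power expresses $f_*$ as a signed mixture of Gamma densities with rates $\alpha/t+jw$, and $\|\varsigma\|\le2^K/Z\le n_0^{C_1K}$. The mass of $f_*$ on $[0,c_1K/2]$ is at most $(c_1\delta/2)^K/Z\le1/2$, so its mean is at least $c_1K/4$. With $K=\lfloor K_n/(2C_1)\rfloor$, we again have $\varepsilon\|\varsigma\|\to0$.

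In either model, let $\varsigma'$ be $\varsigma$ minus the point mass at $t$, and put $\varepsilon'=(1-\eta)\varepsilon$. For large $n$,
$$\pi_\pm=|\varsigma'|/\|\varsigma'\|\pm\varepsilon'\varsigma'$$
are probability measures. Draw the values $g(\mathbf x_i)$ independently from $\pi_\pm$. They satisfy the Hölder condition on the grid, and so extend to an element of $\mathcal G_d$ by McShane's extension and truncation to $I$.

The marginal densities of the responses have the form
$$f_\pm=\bar f\pm\varepsilon'\{f_*-f(\cdot,t)\}, \tag{14}$$
so $d_{TV}(f_\pm,\bar f)\le\varepsilon'$. If $t_*$ is the mean of $f_*$, then
$$T_n(g)=\bar T_n\pm\varepsilon'(t_*-t)+O_p(n^{-1/2}).$$
Apply Lemma 5.2 with $\widetilde f_{i\pm}=\bar f$. Since $t_*\to\infty$ and $n^{-1/2}\le\varepsilon$, it gives $r_n(\mathcal G_d)\ge(1-o(1))\,\varepsilon't_*$. This is at least $(1-\eta)^2(1-o(1))\,\varepsilon K_n$ in the Poisson model, and at least $c\,\varepsilon K_n$ in the Gamma model. As $\eta$ is arbitrary, the proof is complete. □

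PROOF OF REMARK 4.2. With probability tending to one, there are at most $2m$ replacements, so the upper bounds keep their order. For the lower bounds, use (14) with $\varepsilon'=\varepsilon/\{2(1-\varepsilon)\}$. Then
$$(1-\varepsilon)f_++\varepsilon f(\cdot,t)=(1-\varepsilon)f_-+\varepsilon f_*.$$
The two priors, contaminated by $f(\cdot,t)$ and $f_*$ respectively, give identical laws for the observations. Their targets remain separated by order $\varepsilon K_n$. □
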